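# A Short Proof of Quantum Sub-Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Hamoudi's theorem that a quantum algorithm can estimate the mean of a random variable of unknown variance $\sigma^2$ within $\sigma\log(1/\delta)/n$, with failure probability $\delta$, using $O(n\log^{3/2}(n)\log\log(n))$ quantum experiments. Our estimator uses $O(n\log n)$ experiments in the same model. Given an evaluation oracle it uses $O(n)$, which recovers the optimal query bound of Kothari and O'Donnell. The proof rests on a linear recurrence and a conserved inner product. It needs no quantile estimation, amplitude estimation, spectral analysis or binary search.

## 1 Introduction

Let $X$ be a real random variable with unknown mean $\mu$ and unknown variance $\sigma^2$. With $n$ independent samples and failure probability $\delta$, the best achievable error for estimating $\mu$ is of order $\sigma\sqrt{\log(1/\delta)/n}$ [LM19]. A quantum algorithm does better if it can run the process generating $X$ coherently. Hamoudi [Ham21] called an estimator *quantum sub-Gaussian* when its output $\tilde\mu$ satisfies, up to a constant factor in the error,

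$$\Pr\left[|\tilde\mu-\mu|>\frac{\sigma\log(1/\delta)}{n}\right]\le\delta. \tag{1}$$

He proved that (1) can be achieved with $O(n\log^{3/2}(n)\log\log(n))$ quantum experiments.

There are two difficulties. The algorithm has to discover the scale of $X$ with no prior information. It then has to estimate the mean of a variable whose range can be much larger than its standard deviation. We resolve each difficulty with a single loop of fixed length.

### 1.1 Related work

Heinrich [Hei02] and Montanaro [Mon15] assume a known bound on the variance. They cut the range of $X$ into dyadic intervals and run amplitude estimation [BHMT02] on each. Hamoudi [Ham21] removes the assumption by truncating $X$ at a quantile, which he finds with a variant of Dürr–Høyer minimum finding [DH96]. His analysis of that step uses the law of the sequence of record values, and both upper and lower bounds on the running time of sequential amplitude amplification.

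The closest work to ours is that of Kothari and O'Donnell [KO23], who reach $O(n)$ with an evaluation oracle. They study the spectrum of a Grover operator with complex phases and obtain a test that separates small means from larger ones. A series of reductions, including a noisy binary search and Hamoudi's quantile algorithm, turns the test into an estimator. Tang [Tan25] gives another spectral analysis, followed by successive refinements of the estimate, and also relies on quantile estimation. We take from [KO23] the phase $(1+iY)/(1-iY)$ and the idea of following the vector $(1-iY)|\psi\rangle$.

Several other ideas below have earlier sources.

- Equation (4) says that the operator of [KO23] is a *transducer* in the sense of Belovs, Jeffery and Yolcu [BJY24]. Feeding in the initial state in equal portions is their way of running a transducer.
- A transducer with a counter appears in [BJ25]. Transducers for phase estimation and for mean estimation appear in [JW26] and [CAG26], respectively.
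- Analyzing a wave packet on a line through a stationary state goes back, in quantum algorithms, at least to [FGG08].
- Our threshold search adapts [DH96, BBHT98]. See [QCR20] for an analysis of minimum finding by expected one-step progress.
- Choosing a truncation level through $\mathbb E[\min(1,Z^2/b^2)]$ is known in robust statistics [WZZZ21]. Centering at a single sample is from [Mon15].

### 1.2 Contributions and organization

Section 2 recalls the model. Section 3 gives a search procedure that finds a truncation level and a second-moment bound at the same time. Section 4 gives a variant of phase estimation that reads off the mean in one measurement, and deduces the main theorem. These two procedures and their analyses are our contribution.

**Theorem 4.2 (Restated).** *Given a q-random variable $X$, a real $\delta\in(0,1)$ and a parameter $n\ge\log(1/\delta)$, Algorithm 3 achieves the deviation bound (1) with $O(n\log n)$ quantum experiments. If an evaluation oracle is available, $O(n)$ experiments suffice.*

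Besides elementary inequalities, we use two textbook facts: the success probability of Grover iterations, and the accuracy of a Fourier measurement. Both are stated in Appendix A.

### 1.3 Proof overview

**Finding the scale.** Let $Z=X-\eta$, where $\eta$ is one sample of $X$, and let $N\approx n/\log(1/\delta)$. We look for $b=O(N\sigma)$ such that $q(b)=\mathbb E[\min(1,Z^2/b^2)]$ is $O(1/N^2)$. This one condition gives two things: truncating $Z$ at $b$ moves its mean by $O(\sigma/N)$, and the truncated variable has second moment $O(b^2/N^2)$. To find $b$, we repeatedly sample a value $z$ with weight $\min(1,z^2/b^2)$ and replace $b$ by $2\max(b,|z|)$. By symmetry, each such step shrinks $q(b)$ by a constant factor on average.

**Reading the mean.** Let $Y$ be the truncated and rescaled variable, $\nu$ its mean, and $|\psi\rangle$ the state encoding it. The state $|\psi\rangle$ is not an eigenvector of the operator of [KO23], which is what makes ordinary phase estimation delicate. We instead use a counter that advances only on the component along $|\psi\rangle$. This process has an explicit stationary vector, up to a boundary term, whose phase grows by exactly $2\arctan\nu$ per unit of the counter. The inner product with that vector is conserved, and this is enough to locate the final state.

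## 2 Model of input

We work in the model of [Ham21].

**Definition 2.1 (q-random variable).** A *q-random variable* is a random variable $X$ on a finite probability space $(\Omega,p)$, accessed through a unitary $U$ with $U|\mathbf 0\rangle=\sum_\omega\sqrt{p(\omega)}\,|\omega\rangle$ and a projective measurement $M$ that returns $X(\omega)$ on $|\omega\rangle$.

A *coin of bias* $g:\Omega\to[0,1]$ is a fresh qubit prepared by

$$|\omega\rangle|0\rangle\mapsto|\omega\rangle\left(\sqrt{1-g(\omega)}\,|0\rangle+\sqrt{g(\omega)}\,|1\rangle\right).$$

Adding coins enlarges the probability space by bits that are independent given $\omega$.

**Definition 2.2 (Quantum experiment).** For a non-negative variable $A$ on $\Omega$ and $0\le a<b$, the *comparison oracle* $C_{a,b}$ prepares a coin of bias $\mathbb 1_{a<A\le b}$, where $b=\infty$ is allowed. The *rotation oracle* $R_{a,b}$ prepares a coin of bias $(A/b)\mathbb 1_{a<A\le b}$. A *quantum experiment* is one measurement $M$, or one call to $U$ or to one of these oracles, possibly inverted or controlled.

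Exactly as in [Ham21, Algorithm 2], we call the oracles on the positive and negative parts $Z^\pm=\max(\pm Z,0)$ of $Z=X-\eta$, for a known real $\eta$. The model of [KO23] provides the stronger *evaluation oracle* $|\omega\rangle|\mathbf 0\rangle\mapsto|\omega\rangle|X(\omega)\rangle$. Two calls to it prepare any number of coins whose biases are known functions of $X$.

Operations that do not depend on the input are free, and logarithms are in base 2. In cost bounds, $n\ge2$ and $\delta$ is bounded away from 1, so that $\lceil\log(1/\delta)\rceil=O(\log(1/\delta))$. The cost analysis in [Ham21] uses this convention implicitly. The deviation bound does not need it.

We write $\mathbb E$ for expectation over the probability space of a variable, and $\mathbb E_{\mathcal A}$ for expectation over the random choices and measurement outcomes of an algorithm.

## 3 Threshold estimation

Fix $\eta$ and let $Z=X-\eta$. Define

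$$f_b(z)=\min(1,z^2/b^2)\ \text{ for } b>0,\qquad f_0(z)=\mathbb 1_{z\ne0},\qquad q(b)=\mathbb E[f_b(Z)].$$

Both $f_b(z)$ and $q(b)$ are non-increasing in $b$, and $f_b(z)\max(b^2,z^2)=z^2$.

With $O(1)$ experiments we can *mark* an outcome with probability $f_b(Z)/2$. Apply $U$ and add a fair coin. For each of $Z^+$ and $Z^-$, add one coin from $C_{b,\infty}$ and, if $b>0$, two coins from $R_{0,b}$. The outcome is marked if the fair coin is 1 and, for one of the two signs, either the comparison coin is 1 or both rotation coins are 1. Let $V_b$ be this unitary, and let $\Pi$ project onto the marked coin values. Then $\|\Pi V_b|\mathbf 0\rangle\|^2=q(b)/2$.

> **Algorithm 1: $\mathsf{Threshold}(Z,N)$.**
>
> 1. Set $b_0=0$, $\rho=1.02$ and $J=\lceil\log_\rho N\rceil$.
> 2. For $j=1,\dots,J$:
>    - (a) Set $T_j=\lceil\rho^j\rceil$ and draw $t$ uniformly from $\{0,\dots,T_j-1\}$.
>    - (b) Run $\mathsf{AAmp}(V_{b_{j-1}},\Pi,t)$ (Theorem A.1).
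>    - (c) If it succeeds, use $M$ to get a value $z$ of $Z$ and set $b_j=2\max(b_{j-1},|z|)$. Otherwise set $b_j=b_{j-1}$.
> 3. Output $b_J$.

**Theorem 3.1 (Threshold estimation).** *For $N\ge2$, Algorithm 1 performs $O(N)$ quantum experiments. For a universal constant $c$, its output satisfies*

$$\mathbb E_{\mathcal A}[b_J^2]\le cN^2\,\mathbb E[Z^2]\qquad\text{and}\qquad\mathbb E_{\mathcal A}[q(b_J)]\le 2/N^2.$$

*Proof.* The cost is $O(\sum_jT_j)=O(N)$. Condition on everything before round $j$, and write $b=b_{j-1}$, $b'=b_j$, $q=q(b)$ and $T=T_j$. We claim that

$$\mathbb E_{\mathcal A}[b'^2]\le b^2+8T^2\,\mathbb E[Z^2], \tag{2}$$

$$\mathbb E_{\mathcal A}[q(b')]\le\frac{29}{32}\,q+\frac{3}{32\,T^2}. \tag{3}$$

Summing (2) over the rounds gives the first bound of the theorem. Since $q(b_0)\le1$ and $\frac{29}{16}\rho^2+\frac3{32}<2$, induction on (3) gives $\mathbb E_{\mathcal A}[q(b_j)]\le2\rho^{-2j}$, and hence the second bound.

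Both claims are clear if $q=0$, since the round then fails. Otherwise let $\theta=\arcsin\sqrt{q/2}$. Given $t$, the round succeeds with probability $\sin^2((2t+1)\theta)$. On success, the measured value is nonzero and has distribution

$$D(z)=\Pr[Z=z]\,f_b(z)/q.$$

The success probability is at most $(2t+1)^2\sin^2\theta\le2T^2q$. This proves (2):

$$\mathbb E_{\mathcal A}[b'^2]-b^2\le2T^2q\sum_zD(z)\cdot4\max(b^2,z^2)=8T^2\,\mathbb E[Z^2].$$

For (3), suppose the round succeeds with value $z$, and write

$$q(b')=q\sum_{y\ne0}D(y)\,\frac{f_{b'}(y)}{f_b(y)}.$$

The ratio is always at most 1. It is at most $1/4$ when $|y|\le|z|$, because then $b'\ge2\max(b,|y|)$. Two independent samples $y,z$ from $D$ satisfy $|y|\le|z|$ with probability at least $1/2$. So the expectation of $q(b')$ given success is at most $5q/8$.

If $q\ge1/T^2$, then $\sin2\theta=\sqrt{q(2-q)}\ge1/T$. The round then succeeds with probability at least $1/4$ by Theorem A.1, so $\mathbb E_{\mathcal A}[q(b')]\le29q/32$. If $q<1/T^2$, then (3) follows from $q(b')\le q$. ∎

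## 4 Sub-Gaussian estimator

We first treat a variable $Y$ with a small second moment. Suppose that a unitary $W$ prepares the state $|\psi\rangle=W|\mathbf 0\rangle$ encoding the probability space of $Y$. We view $Y$ as a diagonal operator, so that $\langle\psi|Y|\psi\rangle=\mathbb E[Y]$ and $\|Y|\psi\rangle\|^2=\mathbb E[Y^2]$. Let $F$ be the diagonal unitary $(1+iY)/(1-iY)$.

The algorithm uses a counter with values $t\in\{-N,\dots,N-1\}$. Let $S$ be the cyclic increment of the counter, and let $P=|\psi\rangle\langle\psi|$. One step of the algorithm is the following unitary $G$:

$$\text{apply }F\text{ if }t\ge0,\quad\text{then apply }\ S\otimes P-I\otimes(I-P).$$

To implement the second operation, apply $W^\dagger$, increment the counter if the other register is $|\mathbf 0\rangle$ and flip the sign otherwise, then apply $W$.

> **Algorithm 2: $\mathsf{CounterEst}(Y,N)$.**
>
> 1. Prepare $|\Psi_0\rangle=N^{-1/2}\sum_{t=-N}^{-1}|t\rangle|\psi\rangle$ and apply $G^N$.
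> 2. Apply the Fourier measurement on $\{0,\dots,N-1\}$ (Theorem A.2) to the counter, obtaining $\tilde\varphi\in(-\pi,\pi]$.
> 3. Output $\tilde\nu=\tan(\tilde\varphi/2)$, or $0$ if $\tilde\varphi=\pi$.

**Proposition 4.1 (Counter estimator).** *Let $\nu=\mathbb E[Y]$. If $\mathbb E[Y^2]\le1/100$ and $N\ge8$, then $|\tilde\nu-\nu|\le2\pi/N$ with probability at least $0.71$. Algorithm 2 applies $W$, $W^\dagger$ and controlled-$F$ a total of $O(N)$ times.*

*Proof.* The cost is immediate. Let $\varphi=2\arctan\nu$, and define

$$\lambda=\frac{1+i\nu}{1-i\nu}=e^{i\varphi},\qquad|w\rangle=\frac{-i(Y-\nu)}{1-i\nu}\,|\psi\rangle.$$

Then $|w\rangle$ is orthogonal to $|\psi\rangle$, and $\|w\|\le1/10$. Moreover,

$$F\big(|\psi\rangle+|w\rangle\big)=F\,\frac{1-iY}{1-i\nu}|\psi\rangle=\frac{1+iY}{1-i\nu}|\psi\rangle=\lambda|\psi\rangle-|w\rangle. \tag{4}$$

Therefore

$$\begin{aligned}G\,|t\rangle|\psi\rangle&=|t+1\rangle|\psi\rangle&&\text{for }t<0,\\ G\,|t\rangle\big(|\psi\rangle+|w\rangle\big)&=\lambda|t+1\rangle|\psi\rangle+|t\rangle|w\rangle&&\text{for }t\ge0.\end{aligned} \tag{5}$$

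Consider the unnormalized vector

$$|\Phi\rangle=\sum_{t=-N}^{-1}|t\rangle|\psi\rangle+\sum_{t=0}^{N-1}\lambda^t|t\rangle\big(|\psi\rangle+|w\rangle\big).$$

By (5), it is fixed by $G$ except where the counter wraps around:

$$G|\Phi\rangle=|\Phi\rangle+(\lambda^N-1)\,|{-N}\rangle|\psi\rangle.$$

Let $|\Psi_j\rangle=G^j|\Psi_0\rangle$ for $0\le j\le N$. A step increases the counter by 0 or 1. By induction and the first line of (5), $|\Psi_j\rangle$ equals $N^{-1/2}\sum_{j-N\le t<0}|t\rangle|\psi\rangle$ plus a vector supported on $0\le t<j$. In particular, for $j\ge1$ it has no component at $t=-N$. Since $G$ is unitary,

$$\langle\Phi|\Psi_{j-1}\rangle=\langle G\Phi|\Psi_j\rangle=\langle\Phi|\Psi_j\rangle.$$

Hence $\langle\Phi|\Psi_N\rangle=\langle\Phi|\Psi_0\rangle=\sqrt N$. As $|\Psi_N\rangle$ is supported on $0\le t<N$, its inner product with the unit vector

$$\left(\frac1{\sqrt N}\sum_{t=0}^{N-1}e^{i\varphi t}|t\rangle\right)\otimes\frac{|\psi\rangle+|w\rangle}{\sqrt{1+\|w\|^2}}$$

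is exactly $1/\sqrt{1+\|w\|^2}$. The trace distance between these two states is thus at most $\|w\|\le1/10$.

By Theorem A.2, with probability at least $8/\pi^2-1/10>0.71$, the angle $\tilde\varphi$ is within $2\pi/N$ of $\varphi$ modulo $2\pi$. Since $|\varphi|\le1/5$ and $N\ge8$, both angles then lie in $[-\pi/2,\pi/2]$, where $x\mapsto\tan(x/2)$ is 1-Lipschitz. ∎

We want to apply Proposition 4.1 to a multiple of $Z\mathbb 1_{|Z|\le b}$. Rotation oracles do not provide its phase operator $F$ directly, so we first round it at random.

Let $b>0$ and $N=2^k$. Set $a_{-1}=0$, and $a_\ell=2^\ell b/N$ for $0\le\ell\le k$. Let $W$ apply $U$ and then, for each $\ell$ and each sign, prepare a coin $B_\ell^\pm$ by calling $R_{a_{\ell-1},a_\ell}$ on $Z^\pm$. Define

$$Z_b=\sum_{\ell=0}^ka_\ell\,(B_\ell^+-B_\ell^-).$$

If $a_{\ell-1}<|Z|\le a_\ell$, then $Z_b$ equals $\operatorname{sign}(Z)\,a_\ell$ with probability $|Z|/a_\ell$, and $0$ otherwise. Its conditional mean is $Z$, and its conditional second moment is $a_\ell|Z|\le2Z^2+a_0^2$. If $Z=0$ or $|Z|>b$, then $Z_b=0$. Hence

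$$\mathbb E[Z_b]=\mathbb E[Z\mathbb 1_{|Z|\le b}],\qquad\mathbb E[Z_b^2]\le b^2\left(2q(b)+\frac1{N^2}\right). \tag{6}$$

The unitary $W$ costs $O(\log N)$ experiments, or $O(1)$ with an evaluation oracle. The phase operator of any known multiple of $Z_b$ costs none, because $Z_b$ is a known function of the coins.

> **Algorithm 3: $\mathsf{MeanEst}(X,n,\delta)$.**
>
> 1. Let $N$ be the least power of two with $N\ge dn/\log(1/\delta)$, where $d=40+180\pi\sqrt{40c}$ and $c$ is the constant of Theorem 3.1.
> 2. Perform $r=\lceil50\log(1/\delta)\rceil$ independent runs of the following steps:
>    - (a) Draw one sample $\eta$ of $X$ and let $Z=X-\eta$.
>    - (b) Compute $b=\mathsf{Threshold}(Z,N)$ and set $s=90b/N$.
>    - (c) Record $\hat\mu=\eta+s\cdot\mathsf{CounterEst}(Z_b/s,N)$, or $\hat\mu=\eta$ if $b=0$.
> 3. Output a median $\tilde\mu$ of the recorded values.

**Theorem 4.2 (Sub-Gaussian estimator).** *For every q-random variable $X$ of mean $\mu$ and variance $\sigma^2$, every $\delta\in(0,1)$ and every $n\ge\log(1/\delta)$, the output of Algorithm 3 satisfies*

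$$\Pr\left[|\tilde\mu-\mu|>\frac{\sigma\log(1/\delta)}n\right]\le\delta.$$

*It uses $O(n\log n)$ quantum experiments, or $O(n)$ if an evaluation oracle is available.*

*Proof.* Consider one run. The quantity $\mathbb E[Z^2]=\sigma^2+(\mu-\eta)^2$ averages to $2\sigma^2$ over $\eta$. By Theorem 3.1 and Markov's inequality, each of the bounds

$$\mathbb E[Z^2]\le40\sigma^2,\qquad b^2\le40cN^2\sigma^2,\qquad q(b)\le40/N^2$$

fails with probability at most $1/20$. Assume that all three hold.

Since $\Pr[|Z|>b]\le q(b)$, the Cauchy–Schwarz inequality bounds the truncation error:

$$\big|\mu-\eta-\mathbb E[Z\mathbb 1_{|Z|\le b}]\big|=\big|\mathbb E[Z\mathbb 1_{|Z|>b}]\big|\le\sqrt{\mathbb E[Z^2]\,q(b)}\le\frac{40\sigma}N.$$

If $b=0$, there is no other error. If $b>0$, then (6) gives $\mathbb E[Z_b^2]\le81b^2/N^2=s^2/100$. By Proposition 4.1, with probability at least $0.71$,

$$\big|\hat\mu-\eta-\mathbb E[Z\mathbb 1_{|Z|\le b}]\big|\le\frac{2\pi s}N=\frac{180\pi b}{N^2}\le\frac{180\pi\sqrt{40c}\;\sigma}N.$$

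So each run satisfies $|\hat\mu-\mu|\le d\sigma/N\le\sigma\log(1/\delta)/n$ with probability at least $0.85\cdot0.71>3/5$. By Hoeffding's inequality, more than half of the runs satisfy this bound, except with probability $e^{-r/50}\le\delta$. In that case the median satisfies it too.

A run costs $O(N\log N)$ experiments, or $O(N)$ with an evaluation oracle. The cost bounds follow from $rN=O(n)$. ∎

## 5 Discussion

Algorithm 3 makes only $O(n)$ uses of $U$, $M$ and the comparison oracle, and $\Omega(n)$ experiments are necessary [Ham21, Theorem 6.2]. The remaining logarithm comes entirely from the rotation calls that prepare $Z_b$. We do not know whether it can be avoided with comparison and rotation oracles alone.

We have counted only experiments, as in [Ham21], and have not optimized the constants. Gate complexity and finite precision, which [KO23] also treats, are not studied here.

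## A Auxiliary algorithms

### A.1 Amplitude amplification

Let $V$ be a unitary and $\Pi$ a projector. The procedure $\mathsf{AAmp}(V,\Pi,t)$ applies the Grover operator $V(2|\mathbf 0\rangle\langle\mathbf 0|-I)V^\dagger(I-2\Pi)$ to $V|\mathbf 0\rangle$ a total of $t$ times, and then measures $\{\Pi,I-\Pi\}$. It *succeeds* if the outcome is $\Pi$.

**Theorem A.1 ([BHMT02, Section 2], [BBHT98, Lemma 2]).** *Let $\theta=\arcsin\|\Pi V|\mathbf 0\rangle\|$. Then $\mathsf{AAmp}(V,\Pi,t)$ succeeds with probability $\sin^2((2t+1)\theta)$, and on success its state is proportional to $\Pi V|\mathbf 0\rangle$. If $0<\theta<\pi/2$ and $t$ is uniform in $\{0,\dots,T-1\}$, the success probability is*

$$\frac12-\frac{\sin(4T\theta)}{4T\sin2\theta},$$

*which is at least $1/4$ when $\sin2\theta\ge1/T$.*

### A.2 Fourier measurement

For a real $\varphi$, let $|e_\varphi\rangle=N^{-1/2}\sum_{t=0}^{N-1}e^{i\varphi t}|t\rangle$. The *Fourier measurement* is the measurement in the orthonormal basis of the vectors $|e_{\tilde\varphi}\rangle$, where $\tilde\varphi$ ranges over the multiples of $2\pi/N$ in $(-\pi,\pi]$.

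**Theorem A.2 ([BHMT02, Theorem 11]).** *For $N>2$ and any real $\varphi$, the Fourier measurement of $|e_\varphi\rangle$ returns an angle within $2\pi/N$ of $\varphi$ modulo $2\pi$ with probability at least $8/\pi^2$.*
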